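# Greedy Boulevard: Boosted CART Trees and Their Limiting Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boulevard is a form of gradient boosting that averages its trees. Its known central limit theorems need tree structures that are independent of the responses and whose distribution eventually stops changing. We remove both requirements. Each split maximizes the least-squares gain on the current residuals of $s$ observations drawn from its node, and leaf values come from the same data set. For regular trees with about $N$ observations per leaf, predictions are asymptotically normal around the regression function at every point when $s=o(N/\log^5 n)$. The approximation is uniform over points and stopping times, and gives asymptotically exact simultaneous confidence bands when $s=o(N/\log^6 n)$. The conclusion can fail at $s=3N$, so the range of $s$ is sharp up to logarithms.

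## 1 Introduction

This paper studies the sampling distribution of gradient boosted trees (Friedman, 2001) whose splits are chosen greedily. Central limit theorems for random forests (Mentch and Hooker, 2016; Wager and Athey, 2018) rely on each tree seeing only its own subsample. A boosted tree sees residuals, and through them the whole sample.

We observe independent pairs with $x_i\in[0,1]^d$ and $y_i=f(x_i)+\epsilon_i$, for $i\le n$, and assume the following.

- **(M1)** The covariate density lies between constants $c_1>0$ and $c_2$.
- **(M2)** $f$ is bounded and Lipschitz.
- **(M3)** The errors are i.i.d., independent of the covariates, centered and sub-Gaussian, with variance $\sigma^2>0$.
- **(M4)** The errors have a density $e^{-V}$ with $V'$ Lipschitz.

Condition (M4) is used only when splits depend on the responses. It allows skewed errors, such as a normal variable plus any independent, centered, bounded one. We write $X$, $Y$ and $\epsilon$ for the design, response vector and error vector.

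Zhou and Hooker (2018) introduced the following procedure. Fix $\lambda\in(0,1)$ and put $\gamma=\lambda/(1+\lambda)$.

**Algorithm 1 (Boulevard).** Set $\hat f_0=0$. For $b=1,2,\dots$:

- Compute the residual vector $z_b=Y-\hat f_{b-1}(X)$.
- Choose a partition $q_b$ of $[0,1]^d$ into boxes.
- Independently draw a uniform index set $w_b$ of size $\theta n$, where $\theta=1$ is allowed. On each leaf, let $t_b$ be the mean residual of the points of $w_b$ in that leaf, or $0$ if there are none.
- Set $\hat f_b=\frac{\lambda}{b}\sum_{a\le b}t_a$.

After $B$ rounds, estimate $f$ by $\hat f_B/\gamma$.

Their main theorem says that $\hat f_\infty(x)-\gamma f(x)$, suitably normalized, is asymptotically normal at each $x$. It assumes *structure-value isolation*, meaning that all partitions are independent of the responses. It also assumes *non-adaptivity*, meaning that their distribution is the same in every round. Greedy splitting violates both.

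Fang, Tan and Hooker (2025) extended the theorem to dropout and parallel training, and Fang et al. (2026) extended it to additive models. Both retain isolation, and non-adaptivity after a burn-in. Dombry and Duchamps (2026) proved a functional central limit theorem for infinitesimal boosting with response-dependent trees. They replace the greedy choice by a softmax, and center at the population boosting path rather than at $f$. For a single greedy tree, Neufeld, Gao and Witten (2022) give inference conditional on the selection.

We let every $q_b$ be grown greedily on $z_b$, using $s$ observations per node, with no data held out. Let $N$ be the order of the leaf size. In simplified form, our results are these.

1. **Uniform approximation.** If $s$ is smaller than $N$ by a power of $\log n$, the boosting path eventually stays within a vanishing fraction of a standard error of one kernel ridge regression. Its kernel does not depend on the errors.
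2. **Asymptotic normality.** At every $x$, with computable weights $\hat r_B(x)$,
$$\frac{\hat f_B(x)-\gamma f(x)}{\sigma\|\hat r_B(x)\|}\xrightarrow{d}N(0,1).$$
The number of trees $B$ may be finite and may depend on the data.
3. **Simultaneous inference.** A bootstrap gives asymptotically exact bands for all of $f$, with width within a logarithmic factor of the minimax rate.
4. **Sharpness.** At $s=3N$ the limit need not be standard normal.

Taking $s=0$ recovers the theorem of Zhou and Hooker.

Section 2 describes the trees and proves two facts about greedy splits. Section 3 treats the boosting path and Section 4 its limiting distribution. Section 5 gives the counterexample. Proofs are in the appendix.

## 2 Adaptivity

### 2.1 Greedy Trees

Each round has a random seed. Seeds are i.i.d. and independent of the data. The seed and $X$ assign to every box a finite ordered list of *admissible* axis-parallel cuts. The lists can encode size constraints, feature subsampling and binning. Let $n(A)$ be the number of sample points in a box $A$.

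**Algorithm 2 (Greedy partition).** Start at $A=[0,1]^d$.

- If the list of $A$ is empty, $A$ is a leaf.
- Otherwise draw $\min\{s,n(A)\}$ sample points from $A$, uniformly without replacement and independently of all other draws.
- Take the first admissible cut that maximizes the decrease in the sum of squares of their residuals. Recurse on both children.

This is the CART criterion with an exact maximum. Subsampling within large nodes is an old computational device (Breiman et al., 1984, Chapter 5; see also Domingos and Hulten, 2000).

We require the following of every tree that the lists permit. The parameters $h,N,D,s,\theta$ may depend on $n$.

- **(L1)** Leaves have diameter at most $h$.
- **(L2)** Leaves have volume at least $N/n$.
- **(L3)** The depth is at most $D$. For each seed, the lists use at most $n^2$ thresholds per coordinate.

The first two are the leaf conditions of Zhou and Hooker. Write
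$$\ell=\log n,\qquad \eta=\sqrt{\ell/N},\qquad \Lambda=nh^d/N\ge1,\qquad \kappa=(1-\lambda)/2 .$$
We also assume

- **(R)** $\theta N\ge\ell^2$ and $h\le\eta$.

All these conditions are in force throughout, and $n$ is large. Constants $c,C$ do not depend on $n$, the round or the test point.

**Regular trees.** Call a cut admissible if the box has volume at least $3N/n$, the side being cut is at least half the longest side, and the threshold is a multiple of $n^{-2}$ in the middle third of that side. Side lengths then stay within a factor 6 of each other. Hence $h\asymp(N/n)^{1/d}$, $\Lambda=O(1)$ and $D=O(\ell)$.

Call the design *good* if
$$n(A)\ge c_1N/2\ \text{ for all boxes of volume at least }N/n,\qquad \sup_x\#\{i:\|x_i-x\|\le h\}\le C\Lambda N. \tag{1}$$
This has probability at least $1-1/n$ (Appendix A.1). All lemmas are conditional on a good design.

### 2.2 A Reference Kernel

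For a partition $q$, let $k_q(x)\in\mathbb R^n$ put weight $1/n(A)$ on each sample point in the leaf $A$ containing $x$. Write $k_b=k_{q_b}$. The realized partitions define weights
$$\hat r_0=0,\qquad \hat r_b(x)^T=\frac\lambda b\sum_{a\le b}k_a(x)^T(I-\hat R_{a-1}), \tag{2}$$
where $\hat R_a$ has rows $\hat r_a(x_i)^T$. If $\theta=1$ then $\hat f_b(x)=\hat r_b(x)^TY$. These weights depend on $Y$, so the classical central limit theorem does not apply to this sum.

We compare the actual tree with two others, which are used only in the analysis.

- The *oracle tree* $q^*$ runs Algorithm 2 on $z^*=(1-\gamma)f(X)+\epsilon$.
- The *reference tree* $q^\circ$ does the same, but replaces $\epsilon$ by a new independent copy at every node.

Put $k^*(x)=E[k_{q^*}(x)\mid X,\epsilon]$ and $k^\circ(x)=E[k_{q^\circ}(x)\mid X]$. Let $K^\circ$ have rows $k^\circ(x_i)^T$, and define
$$r^\circ(x)^T=k^\circ(x)^T\left[\lambda^{-1}I+K^\circ\right]^{-1},\qquad f^\circ(x)=r^\circ(x)^TY .$$
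This is the ridge form found by Zhou and Hooker. Here the kernel adapts to $f$ and is independent of $\epsilon$.

**Lemma 2.1.** *For every $x$,*
$$\frac{c}{\sqrt{\Lambda N}}\le\|r^\circ(x)\|\le\frac C{\sqrt N},\qquad \|r^\circ(x)\|_\infty\le \frac CN,\qquad |r^\circ(x)^Tf(X)-\gamma f(x)|\le Ch .$$

### 2.3 Stability of Greedy Splits

**Definition 2.1.** Fix $s$ points and a list of cuts. A vector $z\in\mathbb R^s$ is *$\rho$-fragile* if there is a $\delta$ with $\|\delta\|_\infty\le\rho$ such that $z$ and $z+\delta$ select different cuts.

Neighboring cuts have nearly equal gains, so a union bound over near ties would lose powers of $s$. The next lemma avoids this loss. It needs no margin condition on the signal.

**Lemma 2.2.** *Let $z\in\mathbb R^s$, $s\ge1$, be a fixed vector plus i.i.d. errors. Then*
$$P(z\text{ is }\rho\text{-fragile})\le C\rho\sqrt{s\log(2ds)} .$$

The proof pushes $z$ toward its winning cut. It is related in spirit to the winner-gap bounds of Beier and Vöcking (2006). Since $\delta$ may depend on $z$ in any way, the lemma covers feedback from all earlier rounds.

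The second fact is that the oracle tree learns little about the realized errors. We say that a bound holds *with high probability* if, for any fixed $a>0$, its constant can be chosen so that it fails with probability at most $n^{-a}$. Polynomially many such bounds can be combined.

**Lemma 2.3.** *Let $s\le c_1N/2$, and let $\rho=C_1\eta$ for a constant $C_1$. For each $x$, the following hold with high probability.*

*(i) Given the data, the probability that the oracle path to $x$ meets a draw on which $z^*$ is $\rho$-fragile is at most $CD\ell\sqrt{s/N}$.*

*(ii) $\|k^*(x)-k^\circ(x)\|\le CD\sqrt{\ell s}/N$.*

*(iii) $|(k^*(x)-k^\circ(x))^T\epsilon|\le CD\ell\sqrt s/N$.*

Part (iii) takes the place of isolation. Bühlmann and Yu (2002) showed that subsampling smooths hard decisions, and Blanc (2023) showed that it protects against adaptive reuse of data. We use these ideas but not their theorems.

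## 3 Convergence

We begin with a crude bound that does not depend on how the cuts are chosen. Like Wager and Walther (2015), it controls all possible leaves at once. Let $\mathcal X$ be a set of at most $n^{C}$ points that is determined by $X$ and contains $x_1,\dots,x_n$. Put
$$b_0=\sqrt N\,(\ell/\theta)^{1/(2\kappa)} .$$

**Lemma 3.1.** *With high probability, $|\hat f_b(x)-\gamma f(x)|\le C_1\eta$ for all $x\in\mathcal X$ and $b\ge b_0$.*

Thus the residuals are eventually within $C_1\eta$ of $z^*$. By Lemma 2.3(i), the actual and oracle trees then give $x$ the same leaf in all but a small fraction of rounds. In the remaining rounds their leaf means differ by only $O(\eta)$. Multiplying these two bounds gives an error smaller than the standard deviation.

For a deterministic $B_n$, define
$$\Delta_n=\Lambda D\ell^{3/2}\sqrt{\frac sN}+\ell\sqrt{\frac\Lambda\theta}\left(\frac{\sqrt N}{B_n}\right)^{\kappa}+\frac1{\sqrt n}.$$
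The first term is the cost of greedy splitting. The second is the cost of using finitely many trees.

**Theorem 3.1 (Uniform Approximation).** *Suppose $\Delta_n\to0$. With probability at least $1-C/n$, simultaneously for all $x\in\mathcal X$ and all $B\ge B_n$,*
$$|\hat f_B(x)-f^\circ(x)|\le C\Delta_n\|r^\circ(x)\|,\qquad \|\hat r_B(x)-r^\circ(x)\|\le C\Delta_n\ell^{-1/2}\|r^\circ(x)\| .$$

The same bounds hold for every limit point of the path as $B\to\infty$. We therefore need no assumption that the adaptive algorithm converges.

## 4 Limiting Distribution

### 4.1 Asymptotic Normality

Let
$$Z_B(x)=\frac{\hat f_B(x)-\gamma f(x)}{\sigma\|\hat r_B(x)\|},\qquad \hat\sigma^2=\frac1n\sum_{i}\big(y_i-\hat f_B(x_i)/\gamma\big)^2 .$$

**Theorem 4.1 (Asymptotic Normality for Greedy Boulevard).** *Suppose $\Delta_n\to0$. Let $B\ge B_n$ be any number of trees, possibly chosen from the data. Then*
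$$\sup_{x\in[0,1]^d}\ \sup_{t\in\mathbb R}\ \big|P(Z_B(x)\le t)-\Phi(t)\big|\le C\left(\Delta_n+\sqrt{\Lambda/N}+\sqrt{nh^{d+2}}\right).$$
*The same holds with $\|r^\circ(x)\|$ in place of $\|\hat r_B(x)\|$. Moreover $\hat\sigma-\sigma=O_p(\eta)$.*

For regular trees and fixed $\theta$, the bound tends to zero when
$$\ell^2\ll N\ll n^{2/(d+2)},\qquad s=o(N/\ell^5),\qquad B_n\ge\sqrt N\,\ell^{4/(1-\lambda)} .$$
Every node, from the root down, may thus examine almost as many residuals as a leaf contains.

To recover the main theorem of Zhou and Hooker, take $s=0$ and let the seed specify the whole tree. Their rates are $h\asymp n^{-1/(d+1)}$, $N\asymp n^{1/(d+2)+\nu}$ and $\theta\ge n^{-1/(d+2)}\ell$. These satisfy (R), $\Lambda/N\to0$ and $nh^{d+2}\to0$. Their weights differ from $r^\circ$ only through empty leaves, each of which has probability at most $e^{-c\theta N}$. Letting $B\to\infty$ gives their result, without their bound on the number of possible trees.

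### 4.2 Confidence Bands

Let $g\sim N(0,I_n)$ be independent of everything else. Given the data and the trees, let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of
$$\sup_x\frac{|\hat r_B(x)^Tg|}{\|\hat r_B(x)\|}.$$
By (2), the numerator is computed by rerunning the stored partitions with $g$ as the response. No new splits are searched for. The calibration follows Chernozhukov, Chetverikov and Kato (2014).

**Theorem 4.2 (Simultaneous Coverage).** *Suppose all seeds use a common set of at most $n^2$ thresholds per coordinate, and*
$$\ell\Delta_n^2\to0,\qquad \Lambda\ell^7/N\to0,\qquad \ell nh^{d+2}\to0 .$$
*Then, for any possibly data-dependent $B\ge B_n$,*
$$P\Big(|\hat f_B(x)-\gamma f(x)|\le \hat c_\alpha\hat\sigma\|\hat r_B(x)\|\ \text{ for all }x\in[0,1]^d\Big)\to1-\alpha .$$

For regular trees and fixed $\theta$, take $N=n^{2/(d+2)}/\ell$, $s=o(N/\ell^6)$ and $B_n=N$. The band then has width $O_p(\ell\,n^{-1/(d+2)})$. This is within a logarithmic factor of the optimal uniform rate for Lipschitz functions (Stone, 1982).

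## 5 The Limit of Adaptivity

Some restriction on $s$ is necessary, even with no signal and Gaussian errors.

**Theorem 5.1.** *Let $d=2$, $f=0$ and $\theta=1$, with uniform covariates and $N(0,1)$ errors. There are admissible lists with $N\asymp n^{1/3}$, $\Lambda=O(1)$ and $D=O(\ell)$ for which the following holds. If $s\ge3N$ and $B=B_n\to\infty$, then at every $x$, $Z_B(x)$ converges in distribution to a law with variance strictly greater than one.*

With the same lists, $B=n$ and $s=o(N/\ell^5)$, Theorem 4.1 gives a standard normal limit.

## 6 Discussion

Boulevard supports pointwise and simultaneous inference when its splits are chosen greedily from the data that also supply its leaf values. Neither isolation nor non-adaptivity is needed, provided each split examines somewhat fewer observations than a leaf holds.

Several questions remain. We have not optimized the logarithms. The counterexample uses only the lowest splits, so nodes near the root may tolerate larger draws. Our analysis does not cover trees that use one common subsample for all splits and leaf values. Finally, as in earlier work, small leaves are enforced by the admissible lists rather than derived from the greedy criterion.

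## Appendix A: Proofs

### A.1 Preliminaries

**The design.** Boxes cut out at most $(n+1)^{2d}$ subsets of $n$ points. Let $\mu$ and $\mu_n$ be the true and empirical covariate laws. The relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) gives
$$|\mu_n(A)-\mu(A)|\le t\sqrt{\max\{\mu_n(A),\mu(A)\}}\quad\text{for all boxes }A,$$
except with probability $8(2n+1)^{2d}e^{-nt^2/4}$. Take $t^2=c_1N/(4n)$. Then $\mu_n(A)\ge\mu(A)/2$ whenever $\mu(A)\ge c_1N/n$, and $\mu_n(A)\le2\mu(A)+t^2$ always. Since $N\ge\ell^2$, (1) holds with probability at least $1-1/n$. Sections A.2–A.8 condition on a good design.

**Moments.** Write $\|W\|_{(\ell)}=(E\|W\|^\ell)^{1/\ell}$ for a random scalar or vector. We use four standard facts.

- By Markov's inequality, $\|W\|\le C\|W\|_{(\ell)}$ with high probability.
- The maximum of $n^a$ nonnegative variables has $(\ell)$-norm at most $e^a$ times the largest of their $(\ell)$-norms.
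- A centered sub-Gaussian variable with variance proxy $v^2$ has $(\ell)$-norm at most $Cv\sqrt\ell$.
- A sum of $m$ independent centered vectors of length at most $v$ has expected length at most $v\sqrt m$. By the bounded differences inequality, its $(\ell)$-norm is at most $Cv\sqrt{m\ell}$.

In particular, with high probability,
$$\|Y\|_\infty\le C\sqrt\ell,\qquad \Big|\frac1{n(A)}\sum_{x_i\in A}\epsilon_i\Big|\le C\eta\ \text{ for all boxes of volume at least }N/n. \tag{3}$$

**Sums over rounds.** Let $U_a$ be either conditionally sub-Gaussian martingale differences with proxy $v^2$, or independent centered vectors of length at most $v$. Apply Azuma's inequality or the bounded differences inequality, and take a union bound over $b$. With high probability,
$$\Big\|\sum_{a\le b}U_a\Big\|\le Cv\sqrt{b(\ell+\log b)}\le Cv\sqrt\ell\,b^{1-\kappa}\quad\text{for all }b. \tag{4}$$
The last step uses $\kappa<1/2$.

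**Lemma A.1.** *Let $\zeta,M\ge0$. If $e_b\ge0$ and $be_b\le\lambda\sum_{a=1}^{b-1}e_a+b\zeta+Mb^{1-\kappa}$ for all $b\ge1$, then $e_b\le C(\zeta+Mb^{-\kappa})$.*

*Proof.* We have $\sum_{a<b}a^{-\kappa}\le b^{1-\kappa}/(1-\kappa)$ and $\lambda<1-\kappa$. Induction gives
$$e_b\le\frac{\zeta}{1-\lambda}+\frac{Mb^{-\kappa}}{1-\lambda/(1-\kappa)}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2.1

The matrix $K^\circ$ is an average of orthogonal projections that average within leaves. It is therefore symmetric and doubly stochastic, with spectrum in $[0,1]$. Hence
$$\gamma\|k^\circ(x)\|\le\|r^\circ(x)\|\le\lambda\|k^\circ(x)\|.$$
By (1), $k^\circ(x)$ is a probability vector with entries at most $C/N$ and support of size at most $C\Lambda N$. This proves the first claim.

Next expand
$$r^\circ(x)^T=\sum_{j\ge1}(-1)^{j-1}\lambda^j\,k^\circ(x)^T(K^\circ)^{j-1}. \tag{5}$$
Each $k^\circ(x)^T(K^\circ)^{j-1}$ is a probability vector with entries at most $C/N$, supported within distance $jh$ of $x$. The coefficients sum to $\gamma$, and $\sum_j j\lambda^j<\infty$. The other two claims follow. ∎

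### A.3 Proof of Lemma 2.2

For a nonempty proper subset $L$ of the $s$ points, put
$$u_L=\mathbf 1_L-\frac{|L|}s\mathbf 1,\qquad a_L=u_L/\|u_L\| .$$
Then $a_{L^c}=-a_L$, and a cut separating $L$ from $L^c$ has gain $\langle a_L,z\rangle^2$. A cut that separates no points has gain zero.

**Step 1: a geometric inequality.** We claim that for $a=a_L$ and $a'=a_{L'}$,
$$\|a-a'\|_1\le8\sqrt s\,\|a-a'\|^2. \tag{6}$$
If $\|a-a'\|^2\ge1/2$, this follows from Cauchy–Schwarz. So suppose $\|a-a'\|^2<1/2$. Complementing both sets if necessary, assume $l=|L|\le s/2$. Write $u=u_L$ and $u'=u_{L'}$, so that $l/2\le\|u\|^2\le\min\{l,s/4\}$.

Let $n_{11},n_{10},n_{01},n_{00}$ be the sizes of $L\cap L'$, $L\setminus L'$, $L'\setminus L$ and $(L\cup L')^c$. The distance from $a$ to $a'$ is at least its distance to the vectors that are constant on $L'$ and on its complement. Therefore
$$\|a-a'\|^2\ge\frac1{\|u\|^2}\left(\frac{n_{11}n_{01}}{n_{11}+n_{01}}+\frac{n_{10}n_{00}}{n_{10}+n_{00}}\right)\ge\frac{\min(n_{11},n_{01})+\min(n_{10},n_{00})}{2l}.$$
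The last numerator is thus less than $l$. So the two minima cannot be $(n_{11},n_{10})$, which sum to $l$, or $(n_{01},n_{00})$, which sum to $s-l$.

Nor can they be $(n_{11},n_{00})$. The inner product $\langle a,a'\rangle$ has the sign of $n_{11}n_{00}-n_{01}n_{10}$, so it would be nonpositive, giving $\|a-a'\|^2\ge2$. Hence
$$j:=n_{01}+n_{10}\le2l\|a-a'\|^2 .$$

We have $\|u-u'\|_1\le2j$. Since $t\mapsto t(1-t/s)$ is 1-Lipschitz on $[0,s]$, we also have $\big|\|u'\|^2-\|u\|^2\big|\le j$. Now use
$$a-a'=\frac{u-u'}{\|u\|}+a'\,\frac{\|u'\|-\|u\|}{\|u\|}$$
and $\|a'\|_1\le\sqrt s$. This gives
$$\|a-a'\|_1\le\frac{2j}{\|u\|}+\frac{j\sqrt s}{\|u\|^2}\le\frac{2j\sqrt s}{\|u\|^2}\le8\sqrt s\,\|a-a'\|^2 .$$

**Step 2: shifting toward the winner.** Let $\mathcal A$ be the set of vectors $\pm a_L$ arising from admissible cuts, so that $|\mathcal A|\le2ds$. If it is empty, nothing is fragile. Otherwise the open cones
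$$\mathcal C_a=\{z:\langle a,z\rangle>\langle a',z\rangle\text{ for all }a'\in\mathcal A\setminus\{a\}\}$$
are disjoint and cover $\mathbb R^s$ up to a null set. On each cone the largest gain is positive and the selected cut is constant.

Put $\tau=16\rho\sqrt s$. For $z\in\mathcal C_a$, $a'\ne a$ and $\|\delta\|_\infty\le\rho$, inequality (6) gives
$$\langle a-a',\,z+\tau a+\delta\rangle>\frac\tau2\|a-a'\|^2-\rho\|a-a'\|_1\ge0 .$$
So $\mathcal C_a+\tau a$ lies inside $\mathcal C_a$ and contains no fragile vector.

Let $a(z)$ be the index of the cone containing $z$. Change variables on each cone, and use $e^{-t}\ge1-t$ and (M4):
$$\begin{aligned}P(z\text{ is not fragile})&\ge\sum_aP(z\in\mathcal C_a+\tau a)\\&=E\exp\Big(-\sum_i\big[V(\epsilon_i+\tau a_i(z))-V(\epsilon_i)\big]\Big)\\&\ge1-\tau E\max_{a\in\mathcal A}\sum_ia_iV'(\epsilon_i)-C\tau^2 .\end{aligned}$$
The variables $V'(\epsilon_i)$ are sub-Gaussian, because $V'$ is Lipschitz. They are centered, because $\int(e^{-V})'=0$. The expected maximum is therefore at most $C\sqrt{\log(2ds)}$. This proves the lemma for $\tau\le1$, and it is trivial for $\tau>1$. ∎

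### A.4 Proof of Lemma 2.3

The case $s=0$ is trivial. Fix a seed and a box $A$ that can occur as an internal node. By (L3) there are polynomially many such boxes. Put $m=\lfloor n(A)/s\rfloor\ge cN/s$.

We use Hoeffding's (1963) block representation. The average of a function $\phi(v)$ over all $s$-subsets of the points in $A$ equals the average of $m^{-1}\sum_{j=1}^m\phi(v_j)$ over all families of disjoint $s$-subsets $v_1,\dots,v_m$. By Minkowski's inequality, it suffices to bound $(\ell)$-norms for one such family.

**Part (i).** Let $\pi_A$ be the fraction of $s$-subsets on which $z^*$ is fragile. The fragility indicators of disjoint subsets are independent. Lemma 2.2 gives
$$\|\pi_A\|_{(\ell)}\le C\eta\sqrt{s\ell}+C\sqrt{\ell/m}\le C\ell\sqrt{s/N}.$$
Up to a constant, this bound survives maximizing over $A$ and then averaging over the seed. Given the data and the seed, the draw at $A$ is independent of the event that the path reaches $A$. A union bound over the $D$ levels proves (i).

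**Reduction of (ii) and (iii) to one node.** For a node $A\ni x$, let $G(A)$ be the expectation of $k_q(x)$ when the reference tree is grown from $A$ with the fixed seed. It does not depend on $\epsilon$.

For a draw $v$ at $A$, let $\psi(v,\epsilon_v)=G(A')$, where $A'$ is the child containing $x$ under the cut selected by $z_v^*$. The reference tree uses new errors at each node, so $G(A)$ is the average over $v$ of $E\psi(v,\epsilon_v)$. Define
$$\phi(v)=\psi(v,\epsilon_v)-E\psi(v,\epsilon_v),$$
and let $\Gamma_A$ be the average of $\phi(v)$ over $v$.

Given the data and the seed, $\Gamma_A$ is the expected change in $G$ when the oracle path takes one step from $A$. At the final leaf, $G$ equals $k_{q^*}(x)$. At the root, its average over seeds is $k^\circ(x)$. Telescoping gives
$$k^*(x)-k^\circ(x)=E\Big[\sum_{A}\Gamma_A\ \Big|\ X,\epsilon\Big],$$
where the sum is over the at most $D$ internal nodes on the oracle path to $x$. Maximizing over $A$ and averaging over the seed as before, it suffices to prove
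$$\|\Gamma_A\|_{(\ell)}\le C\sqrt{\ell s}/N,\qquad \|\Gamma_A^T\epsilon\|_{(\ell)}\le C\ell\sqrt s/N. \tag{7}$$

**One node.** Fix disjoint $v_1,\dots,v_m$ and write $\phi_j=\phi(v_j)$. These vectors are independent and centered. Each is a difference of two convex combinations of leaf vectors $k_q(x)$, so $\|\phi_j\|\le C/\sqrt N$. For every index set $J$,
$$\Big\|\sum_{j\in J}\phi_j\Big\|_{(\ell)}\le C\sqrt{m\ell/N}. \tag{8}$$
Dividing by $m$ proves the first bound in (7).

For the second, let $v_0$ contain all remaining indices in $\{1,\dots,n\}$, and put $\phi_0=0$. Let $\epsilon^{(j)}$ equal $\epsilon$ on $v_j$ and zero elsewhere. With $J$ a uniformly random subset of $\{0,\dots,m\}$, we have the decoupling identity (see de la Peña and Giné, 1999)
$$\sum_j\phi_j^T\epsilon=\sum_j\phi_j^T\epsilon^{(j)}+4E_J\Big[\Big(\sum_{j\in J}\phi_j\Big)^T\sum_{j\notin J}\epsilon^{(j)}\Big].$$

For $j\ge1$, the diagonal term satisfies
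$$|\phi_j^T\epsilon^{(j)}|\le\frac CN\max_{\text{boxes }A'}\Big|\sum_{i\in v_j,\ x_i\in A'}\epsilon_i\Big|,$$
so its $(\ell)$-norm is at most $C\sqrt{s\ell}/N$.

For fixed $J$, the two factors in the off-diagonal term are independent. Condition on the first, use sub-Gaussianity of the errors, and then apply (8). The $(\ell)$-norm of the product is at most $C\ell\sqrt{m/N}$.

Summing and dividing by $m\ge cN/s$ proves the second bound in (7). ∎

### A.5 Proof of Lemma 3.1

Condition on data satisfying (3). Since $|\hat f_b|\le\lambda\max_{a\le b}\|z_a\|_\infty$, induction gives $\|z_b\|_\infty\le\|Y\|_\infty/(1-\lambda)\le C\sqrt\ell$ for all $b$.

**Subsampling of leaf values.** Let
$$W_b(x)=\sum_{a\le b}\big[t_a(x)-k_a(x)^Tz_a\big].$$
In round $a$, let $A$ be the leaf of $x$, and let $j$ be the number of points of $w_a$ in it. Call the round *thin* if $j<\theta n(A)/2$.

Condition on the past, on $q_a$ and on $j$. By Hoeffding's (1963) bounds for sampling without replacement, the summand of a round that is not thin is centered and sub-Gaussian with proxy $C\ell/(\theta N)=C\eta^2/\theta$. So (4) applies to the contribution of these rounds.

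Given the past, a round is thin with probability at most $e^{-c\theta N}\le e^{-c\ell^2}$. With high probability none of the first $n^5$ rounds is thin. By Azuma's inequality, with high probability at most $b/n^2$ of the first $b$ rounds are thin, for all $b>n^5$. Each thin round contributes at most $C\sqrt\ell$. Thus, with high probability,
$$|W_b(x)|\le C\eta\sqrt{\ell/\theta}\,b^{1-\kappa}+b/n\qquad\text{for all }b\text{ and all }x\in\mathcal X. \tag{9}$$

**The recursion.** Define $\gamma_0=0$ and $b\gamma_b=\lambda\sum_{a\le b}(1-\gamma_{a-1})$. Then
$$b(\gamma_b-\gamma)=(b-1-\lambda)(\gamma_{b-1}-\gamma),$$
so $|\gamma_b-\gamma|\le1/b$ for $b\ge1$. The function $\delta_b=\hat f_b-\gamma_bf$ satisfies $\delta_0=0$ and
$$b\delta_b(x)=\lambda W_b(x)+\lambda\sum_{a\le b}\Big[k_a(x)^T\epsilon+(1-\gamma_{a-1})\big(k_a(x)^Tf(X)-f(x)\big)-k_a(x)^T\delta_{a-1}(X)\Big].$$
The first two terms in the bracket are at most $C\eta$ in absolute value, by (3), (L1) and (R). The third is at most $\max_{\mathcal X}|\delta_{a-1}|$. Lemma A.1 and (9) give
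$$\max_{\mathcal X}|\delta_b|\le C\eta\big(1+\sqrt{\ell/\theta}\,b^{-\kappa}\big).$$
For $b\ge b_0$, both this bound and $|\gamma_b-\gamma|$ are at most $C\eta$. ∎

### A.6 Proof of Theorem 3.1

Since $\Delta_n\to0$, we have $s\le c_1N/2$ and $B_n\ge b_0$ for large $n$. Take $C_1$ from Lemma 3.1 and use it in Lemma 2.3. We work on the intersection, over $x\in\mathcal X$, of the high-probability events above and those arising from (4) below. Put
$$\chi=D\ell\sqrt{\Lambda s/N},\qquad H_b(x)=\sum_{a\le b}\big(k_a(x)-k^\circ(x)\big),\qquad u=Y-f^\circ(X).$$

**Step 1: the reference residuals.** By (3), (5) and Lemma 2.1, $|f^\circ-\gamma f|\le C\eta$ everywhere. Hence
$$|u_i-\epsilon_i-(1-\gamma)f(x)|\le C\eta\quad\text{whenever }\|x_i-x\|\le h. \tag{10}$$
Together with (3), this shows that every permitted partition $q$ satisfies
$$|k_q(x)^Tu-(1-\gamma)f(x)|\le C\eta,\qquad\|k_q(x)\|\le C/\sqrt N. \tag{11}$$

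**Step 2: coupling.** In each round, assign a draw to every possible node in advance. Grow the actual tree and an oracle tree from the same seed and draws. Let $k_a^*(x)$ be the oracle leaf vector in round $a$. Given the data, the oracle trees and their draws are i.i.d. across rounds.

For $a\ge b_0+1$, Lemma 3.1 gives $\|z_a-z^*\|_\infty\le C_1\eta$. By induction down the path, $k_a(x)=k_a^*(x)$ unless the oracle path to $x$ meets a fragile draw.

Apply (4) to the centered indicators of that event, and use Lemma 2.3(i). Since $\sqrt\ell\le b_0^\kappa$ and $\min\{b,b_0+1\}\le2b_0^\kappa b^{1-\kappa}$, we get
$$\#\{a\le b:k_a(x)\ne k_a^*(x)\}\le C\big(b\chi+b_0^\kappa b^{1-\kappa}\big)\quad\text{for all }b. \tag{12}$$

**Step 3: the accumulated kernel error.** Suppressing $x$, write
$$H_b=\sum_{a\le b}(k_a-k_a^*)+\sum_{a\le b}(k_a^*-k^*)+b(k^*-k^\circ).$$
We bound the length of each part and its inner product with $u$. For the first part use (11) and (12). For the second use (11) and (4), conditionally on the data.

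For the third, note that $k^*-k^\circ$ sums to zero and is supported on the at most $C\Lambda N$ points within distance $h$ of $x$. By (10) and Lemma 2.3(ii)–(iii),
$$|(k^*-k^\circ)^Tu|\le|(k^*-k^\circ)^T\epsilon|+C\eta\sqrt{\Lambda N}\,\|k^*-k^\circ\|\le C\eta\chi .$$
Also $\|k^*-k^\circ\|\le C\chi/\sqrt N$. Altogether,
$$|H_b^Tu|\le C\eta\big(b\chi+b_0^\kappa b^{1-\kappa}\big),\qquad\|H_b\|\le CN^{-1/2}\big(b\chi+b_0^\kappa b^{1-\kappa}\big). \tag{13}$$

**Step 4: predictions.** Let $R^\circ$ have rows $r^\circ(x_i)^T$. Then $I-R^\circ=(I+\lambda K^\circ)^{-1}$, so
$$r^\circ(x)^T=\lambda k^\circ(x)^T(I-R^\circ),\qquad f^\circ(x)=\lambda k^\circ(x)^Tu .$$
Put $E_b=\hat f_b-f^\circ-(\gamma_b-\gamma)f$, so that $|E_0|\le C\eta$. Subtracting the recursions gives
$$\frac b\lambda E_b(x)=W_b(x)+H_b(x)^Tu-\sum_{a\le b}(\gamma_{a-1}-\gamma)\big(k_a(x)^Tf(X)-f(x)\big)-\sum_{a\le b}k_a(x)^TE_{a-1}(X).$$
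The first sum is at most $Ch(1+\log b)\le C\eta b^{1-\kappa}$ in absolute value. Use (9), (13), the inequality $\sqrt{\ell/\theta}\le b_0^\kappa$, and Lemma A.1:
$$\max_{\mathcal X}|E_b|\le C\eta\big(\chi+(b_0/b)^\kappa\big)+C/n .$$
For $b\ge b_0$ we have $|\gamma_b-\gamma|\le1/b\le\eta(b_0/b)^\kappa$. So the same bound holds for $|\hat f_b-f^\circ|$.

**Step 5: weights.** By (2),
$$\frac b\lambda\big(\hat r_b(x)-r^\circ(x)\big)^T=H_b(x)^T(I-R^\circ)-\sum_{a\le b}k_a(x)^T(\hat R_{a-1}-R^\circ).$$
The operator norm of $I-R^\circ$ is at most one. The $a$th summand has length at most $\max_{\mathcal X}\|\hat r_{a-1}-r^\circ\|$, which for $a=1$ is at most $C/\sqrt N$. Lemma A.1 and (13) give
$$\max_{\mathcal X}\|\hat r_b-r^\circ\|\le CN^{-1/2}\big(\chi+(b_0/b)^\kappa\big).$$

Divide the bounds of Steps 4 and 5 by $\|r^\circ(x)\|\ge c/\sqrt{\Lambda N}$. The theorem follows, because $\Lambda N=nh^d\le n$ and
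$$\Delta_n=\sqrt{\Lambda\ell}\,\big(\chi+(b_0/B_n)^\kappa\big)+n^{-1/2}.\qquad\blacksquare$$

### A.7 Proof of Theorem 4.1 (Main Theorem)

Take $\mathcal X=\{x,x_1,\dots,x_n\}$ and let
$$Z^\circ(x)=\frac{r^\circ(x)^T\epsilon}{\sigma\|r^\circ(x)\|}.$$
Given $X$, these weights are fixed. By the Berry–Esseen theorem and Lemma 2.1, the distribution function of $Z^\circ(x)$ is uniformly within
$$C\|r^\circ(x)\|_\infty/\|r^\circ(x)\|\le C\sqrt{\Lambda/N}$$
of $\Phi$.

On the event of Theorem 3.1, for all $B\ge B_n$,
$$Z_B(x)=(1+a)\big(Z^\circ(x)+a'\big),\qquad|a|\le C\Delta_n\ell^{-1/2},\qquad|a'|\le C\big(\Delta_n+\sqrt{nh^{d+2}}\big). \tag{14}$$
Here we used the bias bound of Lemma 2.1 and $h\sqrt{\Lambda N}=\sqrt{nh^{d+2}}$.

Shifting the argument of $\Phi$ by $a'$ changes it by at most $C|a'|$. Multiplying the argument by $1+a$, with $|a|\le1/2$, changes it by at most $C|a|$. Sandwiching the event $\{Z_B(x)\le t\}$ with the deterministic bounds in (14) proves the inequality. With the normalization $\|r^\circ(x)\|$, the same argument applies with $a=0$.

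Finally, Lemma 3.1 and the triangle inequality give $|\hat\sigma-\|\epsilon\|/\sqrt n|\le C\eta$ with high probability. Also $\|\epsilon\|/\sqrt n=\sigma+O_p(n^{-1/2})$. ∎

### A.8 Proof of Theorem 4.2

We use two results of Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Lemma A.1).

(a) Let $U_1,\dots,U_n\in\mathbb R^p$ be independent and centered, and let $M\ge1$. Suppose that for all $j$ we have $n^{-1}\sum_iEU_{ij}^2=1$ and $n^{-1}\sum_iE|U_{ij}|^{2+k}\le M^k$ for $k=1,2$. Suppose also that $Ee^{|U_{ij}|/M}\le2$ for all $i,j$. Then $n^{-1/2}\sum_iU_i$ and the centered Gaussian vector with the same covariance assign to each hyperrectangle probabilities differing by at most $C(M^2\log^7(pn)/n)^{1/6}$.

(b) The maximum of $p\ge2$ jointly Gaussian centered variables of unit variance lies in any interval of length $t$ with probability at most $Ct\sqrt{\log p}$.

The functions $\hat f_B$, $\hat r_B$ and $r^\circ$ are constant on the polynomially many cells of the threshold grid. Let $\mathcal X$ contain a point of each cell. The bias bound of Lemma 2.1 holds at every $x$, so (14) then holds simultaneously on the whole cube.

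Put $e^\circ=r^\circ/\|r^\circ\|$ and $\hat e=\hat r_B/\|\hat r_B\|$, and define
$$T=\frac\sigma{\hat\sigma}\sup_x|Z_B(x)|,\qquad T^\circ=\sup_x|Z^\circ(x)|,\qquad S^\circ=\sup_x|e^\circ(x)^Tg|,\qquad S=\sup_x|\hat e(x)^Tg| .$$

First, $T^\circ=O_p(\sqrt\ell)$. So (14) and the bound on $\hat\sigma$ give
$$T-T^\circ=O_p\big(\Delta_n+\sqrt{nh^{d+2}}+\eta\sqrt\ell\big)=o_p(\ell^{-1/2}).$$

Second, apply (a) with $U_{ix}=\sqrt n\,e_i^\circ(x)\epsilon_i/\sigma$ and $M=C\sqrt{n\Lambda/N}$. The distribution functions of $T^\circ$ and $S^\circ$ differ by at most $C(\Lambda\ell^7/N)^{1/6}\to0$.

Third, on the event of Theorem 3.1,
$$E_g|S-S^\circ|\le C\sqrt\ell\,\sup_x\|\hat e(x)-e^\circ(x)\|\le C\Delta_n=o(\ell^{-1/2}).$$

By (b), there is a deterministic sequence $\zeta_n\to0$ with two properties. The distribution function of $T$ is uniformly within $\zeta_n$ of that of $S^\circ$. On the event of Theorem 3.1, so is the conditional distribution function of $S$.

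Thus, with probability tending to one, $\hat c_\alpha$ lies between the $(1-\alpha-2\zeta_n)$- and $(1-\alpha+2\zeta_n)$-quantiles of $S^\circ$. These quantiles depend only on $X$, and $S^\circ$ has a continuous law. Hence $P(T\le\hat c_\alpha)\to1-\alpha$. ∎

### A.9 Proof of Theorem 5.1

Choose an integer $m$ so that $N=n/(2\cdot4^m)\asymp n^{1/3}$. Use lists of length one to cut the unit square into $4^m$ equal squares, at depth $2m$. In each square admit one last cut, along either midline. Then $\Lambda=O(1)$ and $D=O(\ell)$.

**Reduction to four dimensions.** Consider the square containing $x$. Its four quadrants hold $(1+o_p(1))N/2$ points each. With probability tending to one, the last cut therefore uses every point of the square.

Represent a function that is constant on quadrants by its four values, each multiplied by the square root of the quadrant count. The quadrant means of $Y$ then become a vector $G\sim N(0,I_4)$. The two possible trees act as orthogonal projections $P_1$ and $P_2$. The greedy rule chooses the one under which the current residual has the longer image.

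Let $e_0=(1,1,1,1)/2$. Let $e_1,e_2$ be the unit horizontal and vertical contrasts, with signs chosen to be positive on the quadrant of $x$. Then $P_j$ converges in probability to the projection onto $\operatorname{span}(e_0,e_j)$.

Run recursion (2) with these limiting projections and the actual sequence of choices. The resulting weight matrix is
$$\gamma_be_0e_0^T+\beta_{1,b}e_1e_1^T+\beta_{2,b}e_2e_2^T,\qquad\beta_{j,b}\in[0,1].$$
By Lemma A.1, applied to operator norms, it differs from the true weight matrix by $o_p(1)$, uniformly in $b$. With $G_j=\langle e_j,G\rangle$, we get
$$Z_B(x)=\frac{\gamma_BG_0+\beta_{1,B}G_1+\beta_{2,B}G_2}{(\gamma_B^2+\beta_{1,B}^2+\beta_{2,B}^2)^{1/2}}+o_p(1). \tag{15}$$

**The limiting weights.** Put $\omega=(G_1,G_2)$ and $u_b=(\beta_{1,b}G_1,\beta_{2,b}G_2)$. Then
$$u_b=(1-1/b)u_{b-1}+v_b/b,$$
where $v_b$ keeps the selected coordinate of $\lambda(\omega-u_{b-1})$ and sets the other to zero.

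The selected coordinate has the larger square, up to an error that is $o_p(1)$ uniformly in $b$. Hence $v_b$ minimizes
$$v\mapsto-\langle\omega-u_{b-1},v\rangle+\|v\|_1^2/(2\lambda)$$
up to such an error. This is a conditional gradient step (see Bach, 2015) for
$$\Psi(u)=\tfrac12\|\omega-u\|^2+\|u\|_1^2/(2\lambda).$$

Let $u_\infty$ minimize $\Psi$, and put $\psi_b=\Psi(u_b)-\Psi(u_\infty)$. Expand the quadratic term, use convexity of the penalty, and compare $v_b$ with $u_\infty$. This gives
$$b\psi_b\le(b-1)\psi_{b-1}+C\|\omega\|^2/b+o_p(1),$$
uniformly in $b$. Summing shows $\psi_B=o_p(1)$, and strong convexity gives $u_B-u_\infty=o_p(1)$.

The minimizer soft-thresholds $\omega$ at $t=\|u_\infty\|_1/\lambda$, and $0<t<\|\omega\|_\infty$ almost surely. So (15) converges in distribution to
$$Z=\frac{\gamma G_0+\beta_1G_1+\beta_2G_2}{(\gamma^2+\beta_1^2+\beta_2^2)^{1/2}},\qquad\beta_j=(1-t/|G_j|)_+ .$$

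**The variance.** The $\beta_j$ do not depend on $G_0$. They are unchanged by sign changes of $G_1$ or $G_2$, so $EZ=0$ and the cross terms in $EZ^2$ vanish. They are also unchanged by rescaling $\omega$, so they depend only on its polar angle $\varphi$.

Since $E[G_1^2-1\mid\varphi]=\cos2\varphi=-E[G_2^2-1\mid\varphi]$,
$$EZ^2-1=E\left[\frac{(\beta_1^2-\beta_2^2)\cos2\varphi}{\gamma^2+\beta_1^2+\beta_2^2}\right].$$
Both $\beta_1-\beta_2$ and $\cos2\varphi$ have the sign of $|G_1|-|G_2|$. The integrand is therefore positive almost surely, and $EZ^2>1$. ∎
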